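\documentclass[11pt, notitlepage]{article}

\usepackage{amsmath,amsthm,amsfonts,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\textnormal{Reg}}
\newcommand{\KL}{\textnormal{KL}}
\newcommand{\optbb}{\textnormal{opt}_{\textnormal{bb}}}

\begin{document}

\title{Bounds on the computational price of bandit feedback\\ for agnostic online learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Daniely and Halbertal (COLT, 2013) asked whether the passage from full information to bandit feedback in online classification is as cheap computationally as it is statistically. We give two negative answers in the agnostic setting. The first is for black-box conversions and needs no assumptions. Given $N$ classifiers with $k\ge 3$ labels and a full-information learner with regret $O(\sqrt{T\ln N})$, every bandit learner that makes at most $N/100$ calls to them has worst-case regret $\Omega((k\ln N)^{1/3}T^{2/3})$, even on i.i.d.\ data. Uniform exploration matches this bound up to a constant factor. The second is for arbitrary polynomial-time learners and assumes that one-way functions exist. For each $\varepsilon>0$, we construct families of randomized classifiers with three labels for which, against adaptive adversaries, polynomial time suffices for regret $O(\sqrt T\ln T)$ with full information, and unbounded time suffices for regret $O(T^{1/2+\varepsilon})$ with bandit feedback, but every polynomial-time bandit learner has regret $\Omega(T^{2/3-\varepsilon})$.
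\end{abstract}

\section{Introduction}

We study how much computation an online learner needs in order to cope with bandit feedback. Fix a domain $X$ and the label set $Y=\{0,1,\dots,k-1\}$. A \emph{classifier} $h$ assigns to each $x\in X$ a probability vector $h(x)$ on $Y$. It is \emph{deterministic} if every $h(x)$ is a point mass, in which case we also write $h(x)$ for the corresponding label. Randomized classifiers are the experts of the bandit problem with expert advice \cite{acfs}. Throughout, $h_0$ is the classifier that always outputs $0$.

In each round $t=1,\dots,T$, an adversary chooses an input $x_t$ and a label $y_t$, possibly as a function of the learner's earlier guesses. The learner sees $x_t$ and makes a guess $\hat y_t$, which may be random. With \emph{full information} it is then shown $y_t$. With \emph{bandit feedback} it is only told whether $\hat y_t=y_t$. The setting is agnostic, meaning that the labels need not agree with any classifier. The regret with respect to a family $H$ is
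\[\Reg=\max_{h\in H}\sum_{t=1}^T h(x_t)_{y_t}-\sum_{t=1}^T\one[\hat y_t=y_t].\]
A \emph{forecaster of rate $C$} for $H$ is a deterministic rule that maps the past examples and the current input to a probability vector $p_t$ on $Y$, in such a way that
\[\sum_{u=1}^t\big(h(x_u)_{y_u}-p_u(y_u)\big)\le\sqrt{Ct}\]
for every sequence of examples, every $t$ and every $h\in H$. Sampling guesses from a forecaster gives a full-information learner with expected regret at most $\sqrt{CT}$.

When computation is free, bandit feedback costs little. Every family of $N$ classifiers has a forecaster of rate $O(\ln N)$ \cite{cbl}. Variants of the algorithm Exp4 have expected regret
\begin{equation}\label{eq:exp4}
O\big(\sqrt{kT\ln(NT)}\big)
\end{equation}
with bandit feedback, including for randomized classifiers and adaptive adversaries \cite{acfs,exp4p,neu}. They evaluate all $N$ classifiers in every round. Daniely and Halbertal \cite{dh} proved that for every family of deterministic classifiers, the optimal regrets under the two kinds of feedback differ by a factor of at most $\sqrt k$, up to logarithms. Their learner runs exponentially many copies of a full-information learner, as does an earlier conversion of Auer and Long \cite{auerlong} for the realizable case.

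Daniely and Halbertal \cite{dh} ended their paper by asking for the \emph{computational price of bandit information}. They observed that in the PAC model any full-information learner can be converted into a bandit learner at the cost of a factor $O(k)$ in both examples and time, and they asked whether this remains true online. The known general conversion that is efficient uses uniform exploration, as in the Banditron \cite{kst} and Epoch-Greedy \cite{lz}, and it turns regret of order $\sqrt T$ into regret of order $T^{2/3}$. Efficient bandit learners with regret of order $\sqrt T$ have been obtained from additional structure. Examples are linear predictors with a surrogate loss \cite{boz}, i.i.d.\ data with an exact empirical risk minimizer \cite{dudik,monster}, and a well-specified model of the rewards with a regression oracle \cite{fr}. We are not aware of any earlier result that rules out an efficient general conversion preserving the rate $\sqrt T$.

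Our first result rules out every black-box conversion of this kind. Consider an indexed family $H$ of $N$ deterministic classifiers and a forecaster $A$ for $H$. A \emph{black-box learner} is a bandit learner that knows $k$, $N$, $T$ and $X$, and has access to $H$ and $A$ through the following calls.
\begin{enumerate}
\item Evaluate a chosen member of $H$ at a chosen input.
\item Create a new copy of $A$, or clone an existing copy.
\item Feed a chosen example, real or invented, to a copy.
\item Ask a copy for its forecast at a chosen input.
\end{enumerate}
All other computation is free. This model is in the spirit of the oracle lower bounds of Hazan and Koren \cite{hk}, which concern conversions from offline optimization to full-information learning. We prove that for $k\ge3$ and $T\ge k\ln N$, a black-box learner that makes at most $N/100$ calls can be forced to have expected regret
\[\Omega\big((k\ln N)^{1/3}T^{2/3}\big)\]
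on i.i.d.\ examples, although $A$ has rate $O(\ln N)$. Uniform exploration attains this bound with $O(T)$ calls. Hence it is optimal in all three parameters until the number of calls becomes comparable to the size of the family.

A black-box lower bound leaves room for learners that inspect the code of the forecaster or of the classifiers. Our second result applies to these learners too. Assume that one-way functions exist, and let $\varepsilon>0$. We construct families of randomized classifiers with three labels for which the regret is $O(\sqrt T\ln T)$ with full information and polynomial time, is $O(T^{1/2+\varepsilon})$ with bandit feedback and unbounded time, and is $\Omega(T^{2/3-\varepsilon})$ with bandit feedback and polynomial time. Neither restriction alone moves the exponent far from $1/2$, but together they move it arbitrarily close to $2/3$. Unlike the first result, this one uses randomized classifiers and an adaptive adversary.

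Section~\ref{s:strategy} introduces the label distributions that are common to both lower bounds. Section~\ref{s:blackbox} contains the matching bounds for black-box learners. In Section~\ref{s:randomized}, we construct large families of randomized classifiers that have efficient forecasters and are hard for all bandit learners. In Section~\ref{s:poly}, we shrink these families with a pseudorandom generator. Section~\ref{s:discuss} describes the cases that remain open.

\section{Lower bound strategy}\label{s:strategy}

Both lower bounds make $0$ a safe guess that teaches the learner nothing. Let $k\ge3$. For $z\in Y$, define a distribution $P_z$ on labels as follows. With probability $2/5$, the label is $0$. With the remaining probability, the label is $z$ if $z\ne0$, and it is uniform on $\{1,\dots,k-1\}$ if $z=0$. We will use three properties, each immediate from the definition.
\begin{enumerate}
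\item[(P1)] For all $j\ne z$, we have $P_z(z)-P_z(j)\ge 1/10$.
\item[(P2)] For all $z$, we have $P_z(0)=2/5$. Thus the feedback to the guess $0$ is independent of $z$.
\item[(P3)] If $z$ is random with all nonzero values equally likely, then a label drawn from $P_z$ has marginal distribution $P_0$.
\end{enumerate}

The adversary draws the label of round $t$ from $P_{z_t}$, where the values $z_t$ are tied to a hidden classifier that does better than $h_0$. A learner that knows nothing about $z_t$ loses at least $1/10$ in expectation on each nonzero guess. We arrange that about $T^{2/3}$ nonzero guesses are needed to notice the hidden classifier, and that ignoring it costs about $T^{2/3}$ as well.

A similar choice between a safe action and the search for a hidden policy appears in the model selection lower bounds of Marinov and Zimmert \cite{mz}. Our task has two further requirements. The family must have a good forecaster on \emph{all} sequences, including those that the bandit learner invents. Also, by \eqref{eq:exp4}, a member of a small family cannot be hidden statistically for this long, so it has to be hidden computationally.

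\section{Bounds for black-box learners}\label{s:blackbox}

We begin with the upper bound. The algorithm and its analysis are standard \cite{kst,lz,cls}, and we include them so that the parameters can be compared with the lower bound.

\begin{thm}\label{thm:upper}
Let $H$ be a finite family of classifiers with a forecaster $A$ of rate $C>0$, where $C\ge\ln|H|$. There is a bandit learner that makes at most $2T+1$ calls to $A$ and has expected regret at most $4(kC)^{1/3}T^{2/3}$ against every adversary.
\end{thm}

\begin{proof}
The bound is trivial if $T<kC$, so assume that $\gamma=(kC/T)^{1/3}\le1$. Keep one copy of $A$, and let $p_t$ be its forecast at $x_t$. With probability $1-\gamma$, draw the guess from $p_t$. Otherwise guess uniformly, and if the guess is correct then feed $(x_t,y_t)$ to the copy. Let $Z_t$ indicate that an example is fed in round $t$. Given the past and $(x_t,y_t)$, it has mean $\rho=\gamma/k$.

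Put $d_t(h)=h(x_t)_{y_t}-p_t(y_t)$. The expected regret is at most $\gamma T+\E\max_h\sum_t d_t(h)$, and
\[\rho\sum_t d_t(h)=\sum_t Z_td_t(h)+\sum_t(\rho-Z_t)d_t(h).\]
For every $h$, the first sum on the right is at most $\sqrt{C\sum_tZ_t}$, whose mean is at most $\sqrt{C\rho T}$. The terms of the second sum have absolute value at most $1$, conditional mean $0$, and conditional variance at most $\rho$. Since $e^z\le1+z+z^2$ for $z\le1$, we get $\E\exp(\gamma\sum_t(\rho-Z_t)d_t(h))\le\exp(\gamma^2\rho T)$. Summing over $h$ and using Jensen's inequality,
\[\E\max_h\sum_t(\rho-Z_t)d_t(h)\le\frac{C}{\gamma}+\gamma\rho T=2\sqrt{C\rho T}.\]
The expected regret is therefore at most $\gamma T+3\sqrt{CT/\rho}=4(kC)^{1/3}T^{2/3}$.
\end{proof}

We now show that no conversion does better without a number of calls that is linear in $N$.

\begin{thm}\label{thm:blackbox}
Let $k\ge3$, $N\ge100$, $T\ge k\ln N$ and $X=\{1,\dots,T^2\}$. For every black-box learner that never makes more than $N/100$ calls, there are an indexed family $H$ of $N$ deterministic classifiers, a forecaster $A$ of rate $121\ln N$ for $H$, and a distribution on $X\times Y$, such that on i.i.d.\ examples from this distribution,
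\[\E[\Reg]\ge\frac{1}{1600}(k\ln N)^{1/3}T^{2/3}.\]
\end{thm}

Before giving the proof, we construct $H$ and $A$ and establish two lemmas. Let
\[L=\ln N,\qquad m=k-1,\qquad \delta=(kL/T)^{1/3}\le1,\qquad \Lambda=\delta T=\frac{kL}{\delta^2}=(kL)^{1/3}T^{2/3}.\]
Let $\mu$ be the classifier whose value at every input is $(1-\delta,\delta/m,\dots,\delta/m)$. The family $H$ consists of $h_0$ and of random deterministic classifiers $h_1,\dots,h_{N-1}$, where the labels $h_i(x)$ are independent with distribution $\mu(x)$. We view classifiers as vectors in $\mathbb R^{X\times Y}$ with the Euclidean norm, and we define the compact convex set
\[B=\{p:\ p\text{ is a classifier and }\|p-\mu\|\le2\sqrt L\}.\]

Our forecaster will accept more than labeled examples. It may be fed any pair $(x,g)$, where $g\in\mathbb R^k$ is a vector of gains with $\|g\|\le1$. A label $y$ corresponds to the unit vector $g=e_y$. The theorem will hold for learners that use this freedom, so it also covers conversions that feed rescaled importance-weighted estimates.

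A \emph{record} is a finite sequence $S=((x_1,g_1),\dots,(x_t,g_t))$ of such pairs. The gain of a classifier $p$ on $S$ is $G_S(p)=\sum_{u\le t}\langle p(x_u),g_u\rangle$. We say that $S$ \emph{exposes} $h$ if
\[G_S(h)>\max_{p\in B}G_S(p).\]

The forecaster $A$ runs online gradient ascent on $B$, starting from $\mu$. It also keeps $N$ experts. Expert $0$ follows $h_0$. For $i\ge1$, expert $i$ follows $h_i$ if some prefix of the current record exposes $h_i$, and otherwise it follows the gradient ascent iterate. The forecast of $A$ is the exponentially weighted average of the experts. The point of this construction is that a copy of $A$ makes no use of $h_i$ in its forecasts until a prefix of its record exposes $h_i$.

\begin{lemma}\label{lem:rate}
On every record of length $t$, the total gain of the forecasts of $A$ is at least the gain of each $h_i$ minus $11\sqrt{Lt}$. In particular, $A$ has rate $121\ln N$.
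\end{lemma}

\begin{proof}
We use two standard bounds, both valid for all $t$ simultaneously. Online gradient ascent on a convex set of diameter $\Delta$, with gradients of norm at most $1$ and step sizes $\Delta/\sqrt t$, has regret at most $\frac32\Delta\sqrt t$ (see \cite{zinkevich} and \cite[Theorem 3.1]{hazan}). On $B$, this is at most $6\sqrt{Lt}$. Exponential weighting of $N$ experts with losses in $[0,1]$ and learning rates $\sqrt{8L/t}$ has regret at most $\sqrt{2Lt}+\sqrt{L/8}$ \cite[Theorem 2.3]{cbl}. After rescaling to gains in $[-1,1]$, this is at most $4\sqrt{Lt}$.

Fix $i\ge1$ and $t\ge 1$, and write $S_u$ for the prefix of length $u$. Let $u$ be the least length for which $S_u$ exposes $h_i$, or let $u=t$ if there is none. The empty record exposes nothing, so $u\ge1$ and $S_{u-1}$ does not expose $h_i$. Hence
\[G_{S_u}(h_i)\le\max_{p\in B}G_{S_{u-1}}(p)+1\le\max_{p\in B}G_{S_u}(p)+2.\]
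Expert $i$ follows gradient ascent for $u$ rounds and follows $h_i$ afterwards, so its total gain is at least $G_{S_t}(h_i)-6\sqrt{Lt}-2$. The same holds trivially for $i=0$. The lemma follows because $2\le\sqrt{Lt}$.
\end{proof}

The next lemma says that it is hard to expose a classifier about which little is known. Its proof is an entropy argument of the kind used by Csisz\'ar \cite{csiszar} and Marton \cite{marton}.

\begin{lemma}\label{lem:expose}
Let $h$ be a random deterministic classifier whose labels $h(x)$ are independent, and suppose that $\nu=\E[h]$ satisfies $\|\nu-\mu\|^2\le L$. Then any fixed record $S$ exposes $h$ with probability at most $1/N$.
\end{lemma}

\begin{proof}
Suppose that $S$ exposes $h$ with probability $\pi>0$, and let $p=\E[h\mid S\text{ exposes }h]$. Then $p$ is a classifier. Since $G_S$ is linear, $G_S(p)$ exceeds the maximum of $G_S$ on $B$. Thus $\|p-\mu\|>2\sqrt L$, and so $\|p-\nu\|>\sqrt L$.

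The relative entropy of the conditional law of $h$ with respect to its original law is $\ln(1/\pi)$. The original law is a product, so this is at least the sum of the relative entropies of the marginals. By Pinsker's inequality,
\[\ln\frac1\pi\ge\sum_{x}\KL\big(p(x)\,\|\,\nu(x)\big)\ge\sum_x\frac12\|p(x)-\nu(x)\|_1^2\ge\|p-\nu\|^2>L.\]
The third inequality holds because a vector $v$ whose entries sum to $0$ satisfies $\|v\|^2\le\|v\|_\infty\|v\|_1\le\frac12\|v\|_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Draw $H$ as above, draw $I$ uniformly from $\{1,\dots,N-1\}$, and draw the inputs uniformly from $X$. We compare two experiments. In experiment $0$, each label has distribution $P_0$, and $M_0$ is the number of rounds with $\hat y_t\ne0$. In experiment $1$, the label $y_t$ has distribution $P_{h_I(x_t)}$, and $M_1$ is the number of rounds with $\hat y_t\ne h_I(x_t)$. In both, the examples are i.i.d.\ once $H$ and $I$ are fixed.

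By (P1), the expected regret in experiment $b$ is at least $\E[M_b]/10$. It therefore suffices to show that $\E[M_0]+\E[M_1]\ge\Lambda/80$, since we can then fix $b$, $H$ and $I$. The inputs are distinct with probability at least $1/2$. So we fix distinct inputs $x_1,\dots,x_T$ and prove that, conditionally on them,
\begin{equation}\label{eq:goal}
\E[M_0]+\E[M_1]\ge\Lambda/40.
\end{equation}

\medskip\noindent{\bf A coupling.} Draw $I$, the classifiers $h_i$ for $i\ne I$, and the learner's random bits. Independently draw two more classifiers $f_0$ and $f_1$, each with independent labels distributed according to $\mu$. Then draw each $y_t$ from $P_{f_1(x_t)}$. For $b\in\{0,1\}$, let \emph{run $b$} be the execution on the examples $(x_t,y_t)$ with $h_I=f_b$. Run $1$ is distributed as experiment $1$. By (P3) and the distinctness of the inputs, the labels are marginally independent with distribution $P_0$, so run $0$ is distributed as experiment $0$.

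We also define a \emph{reference run} on the same examples and random bits. In it, expert $I$ always follows gradient ascent, and evaluations of $h_I$ are answered with $0$. Let $n=\lfloor\Lambda/20\rfloor$. If the reference run makes an $(n+1)$st nonzero guess, we stop it before it receives the feedback. The reference run does not depend on $f_0$, and it depends on $f_1$ only through the bandit feedback.

Let $U_b$ be the event that some record created in the reference run exposes $f_b$. Let $V$ be the event that the reference run evaluates $h_I$. Each call creates at most one new record, and every nonempty prefix of the record of a copy was created by some call. By induction on the steps of the learner, run $b$ agrees with the reference run until the latter stops, evaluates $h_I$, or creates a record that exposes $f_b$.

\medskip\noindent{\bf The events $U_0$ and $V$.} Since $f_0$ is independent of the reference run, Lemma~\ref{lem:expose} with $\nu=\mu$ and a union bound give $\Pr[U_0]\le1/100$. On $V\setminus U_0$, run $0$ evaluates $h_I$. The index $I$ is independent of the family, the examples and the random bits used in run $0$. Hence
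\[\Pr[U_0\cup V]\le\frac1{100}+\frac{N/100}{N-1}<0.021.\]

\medskip\noindent{\bf The event $U_1$.} At any moment of the reference run, condition on $I$, the classifiers $h_i$ for $i\ne I$, the random bits, and the feedback so far. These data determine the run up to that moment. Each feedback bit restricts a single label $y_t$, and the pairs $(f_1(x_t),y_t)$ are independent. Thus the labels $f_1(x)$ remain independent under this conditioning. Let $\nu$ be the conditional mean of $f_1$.

Initially $\nu=\mu$, and the feedback of round $t$ changes only $\nu(x_t)$. By (P2), it changes nothing if the guess is $0$. Suppose that the guess is $j\ne0$. It is correct with probability $r=3/(5m)\le3/10$. If it is correct, then by Bayes' rule $f_1(x_t)$ equals $j$ with probability $\delta$ and equals $0$ otherwise. So $\nu(x_t)$ moves from $\mu(x_t)$ by a vector $v$ with $\|v\|^2=\delta^2(1-1/m)$. The expected move is zero, so after a wrong guess $\nu(x_t)$ moves by $-rv/(1-r)$. It follows that $\|\nu-\mu\|^2$ never decreases, and that its expected increase on a nonzero guess is
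\[\left(r+\frac{r^2}{1-r}\right)\|v\|^2=\frac{r}{1-r}\|v\|^2\le\frac{\delta^2}{m}.\]
The reference run receives feedback on at most $n$ nonzero guesses. By Markov's inequality, the probability that $\|\nu-\mu\|^2$ ever exceeds $L$ is at most
\[\frac{n\delta^2}{mL}\le\frac{k}{20m}\le0.075.\]
By Lemma~\ref{lem:expose}, a record created while $\|\nu-\mu\|^2\le L$ exposes $f_1$ with conditional probability at most $1/N$. A union bound over the calls gives $\Pr[U_1]\le0.085$.

\medskip\noindent{\bf Counting the bad guesses.} The number $W$ of rounds with $f_1(x_t)\ne0$ is binomial with mean $\Lambda\ge kL>13$. By Chebyshev's inequality, $\Pr[W<\Lambda/2]\le4/\Lambda<0.31$. So with probability at least $1/2$, we have $W\ge\Lambda/2$ and none of $U_0,U_1,V$ occurs. On this event, both runs agree with the entire reference run.

If the reference run is stopped, then $M_0\ge n+1\ge\Lambda/20$. Otherwise run $1$ makes at most $n$ nonzero guesses in its $T$ rounds, and $M_1\ge W-n\ge\Lambda/20$. This proves \eqref{eq:goal} and the theorem.
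\end{proof}

Let $\optbb(k,N,T,Q)$ be the least worst-case expected regret of a black-box learner with at most $Q$ calls. The worst case is over finite domains, indexed families of $N$ deterministic classifiers, forecasters of rate $121\ln N$, and adversaries. Theorems~\ref{thm:upper} and~\ref{thm:blackbox}, together with \eqref{eq:exp4}, give the following.

\begin{cor}
For $k\ge3$, $N\ge100$ and $T\ge k\ln N$, we have
\[\optbb(k,N,T,Q)=\begin{cases}\Theta\big((k\ln N)^{1/3}T^{2/3}\big)&\text{if }2T+1\le Q\le N/100,\\[2pt] O\big(\sqrt{kT\ln(NT)}\big)&\text{if }Q\ge NT,\end{cases}\]
where the implied constants are absolute.
\end{cor}

Averaging the forecasts of $A$ over the prefixes of an i.i.d.\ sample of size $t$ gives a statistical learner with expected excess error at most $11\sqrt{(\ln N)/t}$. Training it, or evaluating its hypothesis at one input, takes $O(t)$ calls. Theorem~\ref{thm:blackbox} therefore also applies to conversions that start from such a learner. In particular, the exact risk minimizer used in \cite{dudik,monster} cannot be replaced by an arbitrary agnostic learner with the same statistical guarantee.

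\section{Randomized classifiers}\label{s:randomized}

The forecaster of the last section needs to scan all of $H$, which is why that result concerns black boxes. We now construct families whose forecaster is efficient. Throughout this section $k=3$, $X=\{1,\dots,T\}$, and $T$ is larger than a suitable absolute constant. The construction depends on an integer $d\ge2$, and all implied constants are absolute.

Let $s$ and $q$ be the powers of $2$ with $T^{2/3}\le s<2T^{2/3}$ and $4T\le q<8T$. Identify $X$ with a subset of $\mathbb F_q$. Fix a map $\psi:\mathbb F_q\to\{0,1,2\}$ that takes each of the values $1$ and $2$ exactly $q/(2s)$ times. Let $D$ be the list of the $q^d$ functions $\phi=\psi\circ f$ on $X$, where $f$ ranges over the polynomials of degree less than $d$ over $\mathbb F_q$. For a uniform $\phi\in D$, the values at any $d$ distinct inputs are independent, and each of the values $1$ and $2$ has probability $1/(2s)$. Put
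\[b=\lceil2\log_2T\rceil,\qquad\beta=b/s,\qquad\lambda=s^2/T.\]
Then $2\lambda\beta\le1$ and $\lambda^2\beta=s^3b/T^2\le8b$.

For a probability vector $w$ on $D$, let $\alpha_w(x)$ be the total weight of the functions with $\phi(x)\ne0$. Define
\[h_w(x)_0=1-\lambda\alpha_w(x),\qquad h_w(x)_j=\lambda\sum_{\phi:\,\phi(x)=j}w(\phi)\quad\text{for }j=1,2.\]
This is a probability vector whenever $\alpha_w(x)\le2\beta$. If we set
\[r_{x,y}(\phi)=\one[\phi(x)\ne0]\big(\one[y=\phi(x)]-\one[y=0]\big)\in\{-1,0,1\},\]
then
\begin{equation}\label{eq:linear}
h_w(x)_y=\one[y=0]+\lambda\langle w,r_{x,y}\rangle.
\end{equation}

Call a tuple $\Phi=(\phi_1,\dots,\phi_s)\in D^s$ \emph{light} if at most $b$ of its functions are nonzero at each input. The empirical distribution $w_\Phi$ of a light tuple satisfies $\alpha_{w_\Phi}(x)\le\beta$ for all $x$. Let $h_\Phi=h_{w_\Phi}$ if $\Phi$ is light, and let $h_\Phi=h_0$ otherwise. Our family is
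\[H_{T,d}=\{h_\Phi:\Phi\in D^s\}.\]
Since $D$ contains the zero function, $h_0$ also arises from a light tuple.

\begin{thm}\label{thm:forecaster}
The family $H_{T,d}$ has a forecaster of rate $O(d\ln^2T)$. For fixed $d$, it handles $T$ rounds in time polynomial in $T$.
\end{thm}

\begin{proof}
We combine a demotion step like that of Winnow \cite{littlestone} with the multiplicative update of \cite{cms}. First fix a horizon $\tau$ and a parameter $0<\eta\le1/2$. The forecaster keeps positive weights on $D$, initially equal, and $w$ denotes their normalization. On input $x$, it does the following.
\begin{enumerate}
\item While $\alpha_w(x)>2\beta$, halve the weight of every $\phi$ with $\phi(x)\ne0$.
\item Forecast $h_w(x)$.
\item On receiving $y$, multiply the weight of each $\phi$ by $1+\eta r_{x,y}(\phi)$.
\end{enumerate}

Fix a light tuple $\Phi$, write $w^*=w_\Phi$, and consider the potential $\Psi=\KL(w^*\|w)$. It is nonnegative, and initially it is at most $\ln|D|$. Each halving changes $\Psi$ by
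\[\alpha_{w^*}(x)\ln2+\ln\big(1-\alpha_w(x)/2\big)\le\beta\ln2-\beta\le-\beta/4.\]
For step 3, write $r=r_{x,y}$. We have $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$, and $\langle w^*,r^2\rangle\le\beta$. So this step changes $\Psi$ by
\[-\langle w^*,\ln(1+\eta r)\rangle+\ln\big(1+\eta\langle w,r\rangle\big)\le-\eta\langle w^*-w,r\rangle+\eta^2\beta.\]
Let $w_u$ be the vector used for the forecast of round $u$. For all $t\le\tau$, we obtain
\[\sum_{u\le t}\langle w^*-w_u,r_{x_u,y_u}\rangle\le\min\left\{\frac{\ln|D|}{\eta}+\eta\beta\tau,\ 3\beta\tau\right\}.\]
The first bound comes from summing the changes of $\Psi$. The second holds because $\alpha_{w^*}(x_u)+\alpha_{w_u}(x_u)\le3\beta$.

Let $\eta$ be the largest power of $1/2$ that is at most $\min\{1/2,\sqrt{\ln|D|/(\beta\tau)}\}$. Use the first bound if $\beta\tau\ge4\ln|D|$ and the second otherwise. In both cases the sum is at most $6\sqrt{\beta\tau\ln|D|}$. By \eqref{eq:linear}, the regret with respect to $h_\Phi$ after any $t\le\tau$ rounds is at most
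\[6\lambda\sqrt{\beta\tau\ln|D|}\le6\sqrt{8b\tau d\ln q}.\]
Restarting with $\tau=1,2,4,\dots$ gives a forecaster of rate $O(bd\ln q)=O(d\ln^2T)$.

Step 3 increases $\Psi$ by at most $\ln3$, so there are at most $4(\ln|D|+\tau\ln3)/\beta$ halvings between restarts. Each unnormalized weight is thus a product of polynomially many factors $1/2$ and $1\pm\eta$. Since $|D|\le(8T)^d$, all computations can be done exactly in polynomial time.
\end{proof}

The functions in $D$ are only $d$-wise independent. However, they are so sparse that a random tuple of them looks fully independent on far more than $d$ inputs. We prove this by truncated inclusion--exclusion, as in \cite{eglnv}, while allowing the inputs to be chosen adaptively.

\begin{lemma}\label{lem:sparse}
Let $\Phi$ be uniform in $D^s$. Let $\tilde\Phi$ be a tuple of $s$ functions on $X$ whose $sT$ values are independent, with the same marginals as those of $\Phi$. Consider a randomized procedure that adaptively chooses at most $n\le T$ inputs and reads all $s$ values at each. Its output distributions under $\Phi$ and $\tilde\Phi$ have total variation distance at most $s(2n/s)^d$.
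\end{lemma}

\begin{proof}
Replace the $s$ functions one at a time. After fixing the other functions and the random bits, it suffices to prove the bound $(2n/s)^d$ for a deterministic decision tree that queries a single function $\phi$. We may assume that the tree always queries exactly $n$ distinct inputs. We may also assume that $n\ge d$, since otherwise the distance is $0$.

Fix a sequence of $n$ answers, of which $j<d$ are nonzero. It determines the queried inputs. Let $F$ be the event that $\phi$ takes the $j$ prescribed nonzero values. The sequence occurs exactly when $F$ holds and $\phi$ vanishes at the other $n-j$ queried inputs. By the Bonferroni inequalities, its probability lies between the partial sums through $l=d-j-1$ and through $l=d-j$ of
\[\sum_{l\ge0}(-1)^l\sum_{|J|=l}\Pr[F\text{ holds and }\phi(x)\ne0\text{ for all }x\in J],\]
where $J$ ranges over subsets of those $n-j$ inputs. Each term in these two partial sums involves at most $d$ inputs, so the sums are the same under both distributions. Hence the two probabilities of the sequence differ by at most $(2s)^{-j}\binom{n-j}{d-j}s^{-(d-j)}$.

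There are $2^j\binom nj$ sequences with $j$ nonzero answers. Under full independence, the probability of at least $d$ nonzero answers is at most $\binom nds^{-d}$. So the probability of any set of sequences under full independence exceeds its probability under $D$ by at most
\[\sum_{j=0}^{d-1}\binom nj\binom{n-j}{d-j}s^{-d}+\binom nds^{-d}=2^d\binom nds^{-d}\le(2n/s)^d.\qedhere\]
\end{proof}

\begin{thm}\label{thm:randomized}
Let $n=\lfloor\frac s4(100s)^{-1/d}\rfloor$. For every bandit learner, there is an adversary against which its expected regret with respect to $H_{T,d}$ is at least $n/20=\Omega\big(T^{\frac23(1-1/d)}\big)$.
\end{thm}

\begin{proof}
We define an adversary for each $\Phi\in D^s$. Let $z_t$ be the first nonzero entry of $\phi_1(t),\dots,\phi_s(t)$, or $0$ if there is none. The adversary draws labels $y_t'$ from $P_{z_t}$ independently for $t=1,\dots,T$. In round $t$ it presents $x_t=t$. It uses $y_t=y'_t$ up to and including the round of the learner's $n$th nonzero guess, and it uses $y_t=0$ afterwards. We call the rounds before this switch the first phase.

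Let $E$ be the event that the learner makes fewer than $n$ nonzero guesses in total. Define
\[R_0=\sum_{t\text{ in the first phase}}\big(\one[y_t=0]-\one[\hat y_t=y_t]\big),\qquad\Gamma=\sum_{t=1}^T\big(h_\Phi(t)_{y'_t}-\one[y'_t=0]\big),\]
and
\begin{equation}\label{eq:Z}
Z=R_0+\frac n{10}\,\one\left[E\text{ holds and }\Gamma\ge\frac n{10}\right].
\end{equation}
The classifier $h_0$ is always correct after the first phase, so the regret with respect to $h_0$ is at least $R_0$. On $E$, the first phase covers all rounds, and the regret with respect to $h_\Phi$ is $R_0+\Gamma$. Thus $Z$ is a lower bound on the regret with respect to any family containing $h_0$ and $h_\Phi$. We will show that $\E[Z]\ge n/20$ when $\Phi$ is uniform in $D^s$, which proves the theorem.

First consider $Z'=R_0+\frac n{10}\one[E]$. Rounds with guess $0$ contribute nothing to $R_0$, so $Z$ and $Z'$ lie in $[-n,2n]$. By (P2), the feedback in those rounds can be generated without looking at $\Phi$. Hence $Z'$ can be generated by a procedure that reads $\Phi$ only in the rounds of the first $n$ nonzero guesses.

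Suppose that this procedure reads $\tilde\Phi$ instead. By (P3), the label in each such round has distribution $P_0$ given the past. Each nonzero guess of the first phase then contributes $2/5-3/10=1/10$ to $R_0$ in expectation. There are $n$ such guesses when $E$ fails, so the mean of $Z'$ is at least $n/10$. Since $s(2n/s)^d\le1/100$, Lemma~\ref{lem:sparse} shows that under $\Phi$,
\[\E[Z']\ge\frac n{10}-\frac{3n}{100}=\frac{7n}{100}.\]

It remains to show that $\Gamma$ is usually large. Let $K_t$ be the number of indices $i$ with $\phi_i(t)\ne0$. It is binomial with parameters $s$ and $1/s$, so $\Pr[K_t>b]\le1/(b+1)!\le2^{-b}\le T^{-2}$. Thus $\Phi$ is light with probability at least $1-1/T$. When it is light, \eqref{eq:linear} gives
\[\Gamma=\frac sT\sum_{t=1}^T\xi_t,\qquad\text{where }\xi_t=\sum_{i=1}^sr_{t,y'_t}(\phi_i).\]

Condition on the set of indices with $\phi_i(t)\ne0$. The corresponding values are independent and uniform on $\{1,2\}$. The first such index contributes $3/5-2/5=1/5$ to the mean of $\xi_t$, and each later one contributes $3/10-2/5=-1/10$. Therefore
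\[\E[\xi_t]=\frac3{10}\Pr[K_t\ge1]-\frac1{10}\E[K_t]\ge\frac3{10}\left(1-\frac1e\right)-\frac1{10}\ge\frac1{20}.\]
Also $\E[\xi_t^2]\le\E[K_t^2]\le2$, and the $\xi_t$ are pairwise independent because $d\ge2$. By Chebyshev's inequality, $\sum_t\xi_t\ge T/40$ with probability at least $1-3200/T$. So with probability at least $1-3201/T$, we have $\Gamma\ge s/40\ge n/10$. We conclude that
\[\E[Z]\ge\frac{7n}{100}-\frac n{10}\cdot\frac{3201}T\ge\frac n{20}.\qedhere\]
\end{proof}

Taking $d=\lceil\log_2T\rceil$ in the last two theorems gives a separation that involves no restriction on computation.

\begin{cor}
For every sufficiently large $T$, there is a family of randomized classifiers with three labels whose optimal expected regret against adaptive adversaries is $O(\sqrt T\ln^{3/2}T)$ with full information and $\Omega(T^{2/3})$ with bandit feedback.
\end{cor}

\section{Polynomial-time learners}\label{s:poly}

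The family $H_{T,d}$ is too large for \eqref{eq:exp4} to be useful. Passing to a pseudorandom subfamily removes the statistical obstacle, but a polynomial-time learner cannot benefit from the change.

We assume the existence of one-way functions that are secure against polynomial-size circuits. We use this only through the theorem of H\aa stad, Impagliazzo, Levin and Luby \cite{hill}. Under the assumption, for every integer $c\ge 2$ there is a polynomial-time map $\mathcal G:\{0,1\}^\ell\to\{0,1\}^{\ell^c}$ such that every polynomial-size circuit family has negligible advantage in distinguishing the image of a uniform seed from a uniform string.

\begin{thm}\label{thm:poly}
Assume that one-way functions exist, and fix $\varepsilon>0$. For all sufficiently large $T$, there is a family $H_T$ of randomized classifiers with domain $\{1,\dots,T\}$ and three labels, whose members have descriptions of length $O(T^\varepsilon)$ and can be evaluated in time polynomial in $T$, such that the following hold.
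\begin{enumerate}
\item Some full-information learner runs in time polynomial in $T$ and has expected regret $O(\sqrt T\ln T)$ against every adversary.
\item Some bandit learner has expected regret $O(T^{1/2+\varepsilon})$ against every adversary.
\item For every bandit learner that runs in time polynomial in $T$, and every sufficiently large $T$, some adversary forces expected regret $\Omega(T^{2/3-\varepsilon})$.
\end{enumerate}
The implied constants depend only on $\varepsilon$.
\end{thm}

\begin{proof}
Use the construction of Section~\ref{s:randomized} with $d=\lceil1/\varepsilon\rceil+1$, and let $\ell=\lceil T^\varepsilon\rceil$. Tuples in $D^s$ correspond bijectively to strings of $sd\log_2q$ bits. This length is at most $\ell^c$ for a constant $c$ that depends only on $\varepsilon$. For a seed $\sigma\in\{0,1\}^\ell$, let $\Phi(\sigma)$ be the tuple encoded by the initial bits of $\mathcal G(\sigma)$. Define
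\[H_T=\{h_0\}\cup\{h_{\Phi(\sigma)}:\sigma\in\{0,1\}^\ell\}.\]
Given $\sigma$, we can compute $\Phi(\sigma)$, test whether it is light, and evaluate $h_{\Phi(\sigma)}$ in polynomial time. The first statement follows from Theorem~\ref{thm:forecaster}, since $H_T\subseteq H_{T,d}$. The second follows from \eqref{eq:exp4}, since $\ln|H_T|=O(T^\varepsilon)$.

For the third, fix a polynomial-time bandit learner, and let $n$ be as in Theorem~\ref{thm:randomized}. Consider the following test on a tuple $\Phi$. It simulates the learner against the adversary defined from $\Phi$ in the proof of that theorem, computes the quantity $Z$ in \eqref{eq:Z}, and accepts with probability $(Z+n)/(3n)$. Up to a negligible sampling error, the test is a randomized circuit of size polynomial in $T$, and hence in $\ell$. Its acceptance probabilities on a uniform tuple and on $\Phi(\sigma)$ for a uniform seed therefore differ by $o(1)$.

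We proved that $\E[Z]\ge n/20$ for a uniform tuple. So for large $T$, we have $\E[Z]\ge n/30$ for a uniform seed, and thus for some fixed seed $\sigma$. Both $h_0$ and $h_{\Phi(\sigma)}$ belong to $H_T$, so $Z$ is a lower bound on the regret with respect to $H_T$. Finally, $n=\Omega(T^{\frac23(1-1/d)})=\Omega(T^{2/3-\varepsilon})$.
\end{proof}

The exponent $2/3$ in Theorem~\ref{thm:poly} cannot be raised. Indeed, any family with three labels, descriptions of length $O(T^\varepsilon)$, and a polynomial-time forecaster of rate $O(T^\varepsilon)$ has a polynomial-time bandit learner with regret $O(T^{2/3+\varepsilon/3})$, by Theorem~\ref{thm:upper}.

\section{Discussion}\label{s:discuss}

For black-box learners, we determined that $\optbb(k,N,T,Q)=\Theta((k\ln N)^{1/3}T^{2/3})$ when $2T+1\le Q\le N/100$ and $T\ge k\ln N$. The transition to the rate $\sqrt T$ takes place between $Q=N/100$ and $Q=NT$, and we do not know its shape. Our forecaster is improper, since it uses classifiers from $B$ that are not mixtures of members of $H$ by construction. It would be interesting to know whether the lower bound survives when the forecaster must output a distribution on $H$.

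For polynomial-time learners, Theorem~\ref{thm:poly} identifies the exponent $2/3$ for randomized classifiers and adaptive adversaries. The adversary adapts only by changing its behavior once, but our proof needs that change. Without it, a learner that explores heavily with a small probability could occasionally outperform the whole family by a wide margin, and this would offset its regret in expectation. We have not proved a version of Theorem~\ref{thm:poly} for deterministic classifiers or for adversaries that fix the examples in advance. In those cases our negative answer is the black-box bound of Theorem~\ref{thm:blackbox}, and obtaining it for an explicit family from a standard assumption remains open.

Finally, our families were designed for the lower bounds. Daniely and Halbertal \cite{dh} also raised their question for the particular family of large-margin linear separators, which our results do not address.

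\end{document}
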